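# Rank Bounds for Transport-Preconditioned Sequential Experimental Design with Strongly Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tensor train ranks that arise in sequential Bayesian experimental design when each stage is preconditioned by the Knothe-Rosenblatt map of the current posterior. For strongly log-concave posteriors in $n$ dimensions, we bound the ranks across the parameter variables through the design-averaged sensitivity of one new experiment. At fixed tolerance and total sensitivity, the bound is polynomial in $n$ and independent of the number of past experiments. For strongly log-concave fields on $\mathbb Z^D$ with bounded finite-range couplings, we prove that the Jacobian of the map decays exponentially in mean square, for every ordering of the variables. A local Lipschitz experiment then needs a rank independent of $n$, whereas the unpreconditioned density can need rank $\exp(cn^{1-1/D})$ under every ordering. In this setting, a recursion with layers of quasi-polynomial size tracks the posterior through $O(n)$ adaptive experiments, provided the sensor locations are sufficiently randomized. Without log-concavity the conclusion can be reversed: for a family of rapidly mixing Markov chains, exact preconditioning raises the rank from $O(\sqrt n)$ to $e^{(\lambda+o(1))n}$, where $\lambda>0$ is a Lyapunov exponent.

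## 1. Introduction

In sequential optimal experimental design (SOED), each experiment is selected using the data gathered so far [13]. The selection rule and the final inference both require access to a posterior distribution that changes at every stage. When the unknown is high-dimensional and the posterior is not Gaussian, maintaining a usable representation of it is a major part of the cost.

Transport maps provide one such representation. In [8, 9], the square root of a density is approximated by a functional tensor train (FTT), from which a Knothe-Rosenblatt (KR) map is obtained by one-dimensional integrations. The cost is governed by the tensor train ranks. Koval, Herzog and Scheichl [16] apply this construction to the joint density of design, data and parameter. For SOED, they propose to pull this density back through the KR map of the current posterior before approximating it; see also [10]. The pullback differs from a product density only through the newest likelihood, so one hopes that its ranks reflect the new experiment and not the accumulated ones. They report decreasing costs across stages and leave rank bounds as an open problem.

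Existing theory does not address this question. Rank bounds are available for Gaussian densities with structured precision matrices [19] and for Sobolev classes [11]. Approximation rates for triangular maps and density surrogates [24, 25] involve smoothness norms of the target, which deteriorate as data accumulate. The error analyses of layered constructions [8, 26] take the accuracy of each layer as given.

The difficulty is that the pulled-back likelihood inherits its complexity from the *forward* KR map. Markov properties make the *inverse* map sparse, up to ordering-dependent fill-in, but the forward map is typically dense [22]. For Gaussian fields it is a Cholesky factor, and decay estimates are known [2, 20]. For non-Gaussian fields it is a nonlinear recursion of length $n$, along which perturbations may grow.

**Our approach.** We estimate the derivatives of the forward map in mean square. Knothe's interpolation argument [14] bounds each column of the Jacobian. Rank estimates would normally require bounds on its rows. However, the joint density of [16] averages over the design, and after this averaging the column bounds suffice. For Markov fields, we write the divergence of a column as a sum of martingale differences and insert exponential weights, in the manner of Combes and Thomas [7]. Unweighted entropy and Sobolev estimates for triangular maps go back to [4, 15, 23], and the covariance estimate we use is that of [12]. To our knowledge, the weighted estimate and the resulting rank and error bounds are new.

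**Contributions.**
(i) For strongly log-concave posteriors, we bound the preconditioned ranks in terms of the design-averaged sensitivity of the new experiment (Theorem 4.2). No sparsity or upper curvature bound is needed. The bound is stable under Hellinger errors in the preconditioner, and its exponent is sharp up to a constant.
(ii) We prove that KR maps of strongly log-concave lattice fields with bounded finite-range couplings are exponentially local in mean square (Theorem 3.5). The ordering is arbitrary and the couplings need not be weak. This gives dimension-independent ranks for a local Lipschitz experiment (Theorem 4.5), and an exponential separation from the unpreconditioned method (Proposition 6.1).
(iii) For such fields, we bound the error of a fixed-budget recursion with randomized sensor locations, including the feedback of its own errors. For arbitrary policies, we show that accurate compositions with one small layer per experiment exist (Theorem 5.1).
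(iv) We show that rapid mixing cannot replace log-concavity. In an explicit family, the growth rate of the exactly preconditioned rank is the positive part of a Lyapunov exponent (Theorem 6.3).

**Limitations and outlook.**
(i) The positive results require posteriors that are strongly log-concave or, for the rank bounds, Hellinger-close to such a density. We do not verify this for the numerical examples of [16].
(ii) We bound ranks and errors, but not the work needed to find the approximations by cross interpolation or quadrature.
(iii) In the Markov case, the dependence on the tolerance is quasi-polynomial, and we do not know whether this is optimal.
(iv) For deterministic greedy policies, our polynomial error bound is an existence result, because its layers are defined through the exact maps.

**Outline.** Section 2 introduces the model and the ranks. Section 3 contains the estimates for KR maps, and Section 4 derives the rank bounds. Error propagation is treated in Section 5. The lower bounds are given in Section 6.

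## 2. Background

We describe the design problem in Section 2.1, recall the KR map in Section 2.2, and define the ranks in Section 2.3.

### 2.1. Sequential Bayesian experimental design

The unknown is $m\in\mathbb R^n$, with prior density $\pi^0$. An experiment with design $e$ returns data $d$ with density $q(d\mid F(e,m))$, where $F$ is a vector-valued parameter-to-observable map. We assume that $q>0$ and

$$\mathrm{KL}\big(q(\cdot\mid y)\,\|\,q(\cdot\mid y')\big)\le\tfrac12|y-y'|^2. \tag{2.1}$$

This holds for additive standard Gaussian noise, and for logistic and probit observations.

A *policy* selects $e_k$, possibly at random, from the history $I_{k-1}=(e_1,d_1,\dots,e_{k-1},d_{k-1})$. The posterior is updated by $\pi^k\propto q(d_k\mid F(e_k,\cdot))\,\pi^{k-1}$.

All densities on $\mathbb R^n$ are assumed positive. The Hellinger distance is given by $\mathrm H(p,p')^2=\frac12\int(\sqrt p-\sqrt{p'})^2$ and satisfies $2\mathrm H^2\le\mathrm{KL}$. We write $|v|_A^2=v^{\mathsf T}Av$. For positive definite $A$, a density $e^{-V}$ is *$A$-log-concave* if $V-\frac12|\cdot|_A^2$ is convex.

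### 2.2. Knothe-Rosenblatt maps

Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$. For scalar-, vector- or Hilbert-valued functions of the reference variable $u$, we write $\|\cdot\|$ for the $L^2(\gamma)$ norm.

The KR map $T=T_p$ of a density $p$ pushes $\gamma$ forward to $p$. Its component $T_i$ depends only on $u_{1:i}$ and is increasing in $u_i$. These properties determine $T$ almost everywhere, so compositions of KR maps are again KR maps. Each $T_i$ is locally absolutely continuous in $u_i$, and

$$p(T(u))\prod_{i=1}^n\partial_iT_i(u)=\gamma(u)\quad\text{almost everywhere}. \tag{2.2}$$

See [4] for details.

### 2.3. Preconditioned densities and their ranks

Fix a design density $\pi_e$. Let $\mathcal H$ be the space of square-integrable functions of $(e,d)$, and define the unit vectors

$$\Phi(m)=\big(\pi_e(e)\,q(d\mid F(e,m))\big)^{1/2}\in\mathcal H .$$

A single fixed design is included as the case of a one-point design space.

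If $p$ is the current, possibly approximate, posterior, the square root of the joint density is $\Phi\sqrt p$. After the preconditioning of [16, Section 5.3], it becomes $(\Phi\circ T_p)\sqrt\gamma$. The factor $\sqrt\gamma$ is a product and does not affect ranks. We therefore study

$$f_p=\Phi\circ T_p\in L^2(\gamma;\mathcal H).$$

For $0\le j<n$, *cut $j$* separates $(e,d,u_{1:j})$ from $u_{j+1:n}$. Let $r_\varepsilon(f)$ be the least $r$ such that some $g$ within $L^2$ distance $\varepsilon$ of $f$ has rank at most $r$ at every cut. Such a $g$ is an FTT whose first core carries $(e,d)$. We define $r_\varepsilon(\Phi\sqrt p)$ in the same way, using the variable $m$ and Lebesgue measure. Cuts inside $(e,d)$ are omitted, since a change of variables in $m$ leaves their singular values unchanged. Any other product reference density gives the same ranks.

We use the following standard facts [3, 18].

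- **(R1)** A sum of $r$ terms of the form $a(e,d)\prod_jb_j(u_j)$ has rank at most $r$ at every cut.
- **(R2)** Suppose that, for each $j$, $f$ is within $\varepsilon_j$ of a function of rank $r$ at cut $j$. Then $r_\varepsilon(f)\le r$ for $\varepsilon^2=\sum_j\varepsilon_j^2$.
- **(R3)** If $\sigma_1\ge\sigma_2\ge\dots$ are the singular values at one cut, every rank-$r$ approximation has squared error at least
$$\|f\|^2-\min\Big\{r\sigma_1^2,\ \Big(r\sum\nolimits_i\sigma_i^4\Big)^{1/2}\Big\}.$$
Here $\sum_i\sigma_i^4$ is the squared $L^2$ norm of the Gram kernel on either side of the cut. A linear contraction acting on one side increases neither the rank nor the error.

## 3. Regularity of Knothe-Rosenblatt maps onto log-concave densities

Section 3.1 gives stability estimates that use only convexity. Section 3.2 proves the locality theorem.

### 3.1. Dimension-independent stability

The first lemma is Knothe's argument [14], with the gain from strong convexity retained.

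**Lemma 3.1.** *Let $\pi$ be $A$-log-concave. Let $T^0,T^1$ be the KR maps of densities $p_0,p_1$, and put $W_a=(\pi/p_a)\circ T^a$ for $a=0,1$. For $0<t<1$,*

$$\mathbb E_\gamma\Big[W_0^{1-t}W_1^{t}\exp\Big(\tfrac{t(1-t)}2|T^0-T^1|_A^2\Big)\Big]\le1 .$$

*Proof.* Let $S=(1-t)T^0+tT^1$. Substituting one variable at a time, starting with the last, gives $\int\pi(S)\prod_i\partial_iS_i\,du\le1$. Convexity and the arithmetic-geometric mean inequality give

$$\pi(S)\ge\pi(T^0)^{1-t}\pi(T^1)^te^{t(1-t)|T^0-T^1|_A^2/2},\qquad \partial_iS_i\ge(\partial_iT_i^0)^{1-t}(\partial_iT^1_i)^t .$$

Finally, $\pi(T^a)\prod_i\partial_iT^a_i=W_a\gamma$ by (2.2). ∎

We write $\mathbf 1_j$ for the $j$-th unit vector.

**Corollary 3.2.** *Let $\pi$ be $A$-log-concave and let $p$ be any density. Then*

*(a) $\mathbb E_\gamma\min\{1,\frac18|T_p-T_\pi|_A^2\}\le4\,\mathrm H(p,\pi)^2$;*

*(b) $\mathbb E_\gamma|T_p-T_\pi|_A^2\le2\,\mathrm{KL}(p\,\|\,\pi)$;*

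*(c) $\mathbb E_\gamma|T_\pi(u+h\mathbf 1_j)-T_\pi(u-h\mathbf 1_j)|_A^2\le4h^2$ for all $j$ and $h>0$.*

*Proof.* (a) Take $p_0=\pi$, $p_1=p$ and $t=\frac12$. Put $w=W_1^{1/2}$ and $y=\min\{1,\frac18|T_p-T_\pi|_A^2\}$. Then $\mathbb Ew=1-\mathrm H^2$ and $\mathbb E(1-w)^2=2\mathrm H^2$. The lemma gives $\mathbb E[w(1+y)]\le1$, that is, $\mathbb E[wy]\le\mathrm H^2$. Since $y^2\le y$,

$$\mathbb Ey=\mathbb E[wy]+\mathbb E[(1-w)y]\le\mathrm H^2+\sqrt2\,\mathrm H\,(\mathbb Ey)^{1/2}.$$

This implies $(\mathbb Ey)^{1/2}\le2\mathrm H$.

(b) With the same $p_0$ and $p_1$, Jensen's inequality gives $\frac{1-t}2\mathbb E|T_p-T_\pi|_A^2\le-\mathbb E\log W_1=\mathrm{KL}(p\,\|\,\pi)$. Let $t\to0$.

(c) The shifted maps $T_\pi(\cdot\mp h\mathbf 1_j)$ are KR maps, with $W_a(u)=\gamma(u\mp h\mathbf 1_j)/\gamma(u)$. Hence $(W_0W_1)^{1/2}=e^{-h^2/2}$. Apply the lemma with $t=\frac12$, followed by Jensen's inequality. ∎

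Part (b) is the triangular form of Talagrand's inequality [4, 23]. Part (a) is the version suited to FTT surrogates, whose errors are controlled in Hellinger distance.

### 3.2. Exponential locality for Markov random fields

Attach the coordinates of $m$ to distinct sites $z_1,\dots,z_n\in\mathbb Z^D$, listed in an arbitrary order. Distances between sites are measured in the maximum norm.

**Assumption A.** The density is $\pi=e^{-V}$, where $V\in C^2$ has a bounded Hessian. There are $\alpha,\beta>0$ and an integer $R\ge1$ such that, everywhere,

$$\nabla^2V\succeq\alpha I,\qquad \sum_{l\ne i}|\partial_i\partial_lV|\le\beta\ \text{ for all } i,\qquad \partial_i\partial_lV=0\ \text{ if }|z_i-z_l|>R .$$

No constant below depends on an upper bound for the diagonal of the Hessian. In particular, Gaussian, logistic or probit observations of single coordinates preserve Assumption A with the same constants, however many are made.

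Let $e^{-V_l}$ be the marginal density of $m_{1:l}$, with $V_0=0$, and put $U_l=V_l-V_{l-1}$. Then $e^{-U_l}$ is the conditional density of $m_l$ given $m_{1:l-1}$. We write $\mathbb E_l$ for the corresponding conditional expectation. Differentiation under the integral shows that $V_l\in C^2$ and

$$\partial_i\partial_{i'}V_l=\mathbb E[\partial_i\partial_{i'}V\mid m_{1:l}]-\mathrm{Cov}(\partial_iV,\partial_{i'}V\mid m_{1:l}),\qquad i,i'\le l. \tag{3.1}$$

By [5], $\nabla^2V_l\succeq\alpha I$, and the conditional density satisfies the Poincaré inequality $\mathrm{Var}(g)\le\alpha^{-1}\mathbb E_l|g'|^2$. By (3.1), $\nabla^2V_l$ is also bounded above.

**Lemma 3.3.** *Under Assumption A, there are $C_0,\mu>0$, depending only on $\alpha,\beta,R$, such that $|\partial_i\partial_lV_l|\le C_0e^{-\mu|z_i-z_l|}$ for all $i<l$.*

*Proof.* Define $\mu$ by $\beta(\cosh(\mu R)-1)=\alpha/2$. Fix $m_{1:l}$. In this proof, gradients and Hessians refer to the remaining variables.

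Let $X_t$ be the stationary Langevin diffusion for their conditional law. Its Jacobian with respect to $X_0$ solves $\dot J_t=-\nabla^2V(X_t)J_t$ with $J_0=I$. For $C^1$ functions $g_1,g_2$ with bounded gradients, the covariance representation of [12] takes the semigroup form

$$\mathrm{Cov}(g_1,g_2)=\int_0^\infty\mathbb E\big[\nabla g_1(X_t)\cdot J_t\nabla g_2(X_0)\big]\,dt .$$

Let $W=\mathrm{diag}(w_a)_{a>l}$ with $w_a=e^{\mu|z_a-z_i|}$. The symmetric part of $W^{-1}\nabla^2V\,W$ has entries $\partial_a\partial_{a'}V\cdot\cosh\log(w_a/w_{a'})$. By the row sum bound, it differs from $\nabla^2V$ by at most $\alpha/2$ in operator norm. Hence $|W^{-1}J_tv|\le e^{-\alpha t/2}|W^{-1}v|$ for every $v$, and

$$|\mathrm{Cov}(g_1,g_2)|\le\frac2\alpha\,\sup|W\nabla g_1|\,\sup|W^{-1}\nabla g_2| .$$

Take $g_1=\partial_iV$ and $g_2=\partial_lV$. Their gradients contain only off-diagonal entries of the full Hessian. The two suprema are therefore at most $\beta e^{\mu R}$ and $\beta e^{\mu R}e^{-\mu|z_i-z_l|}$. The latter quantity also bounds the first term in (3.1). ∎

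Call a measurable vector field $\eta$ *admissible* if each $\eta_l$ depends only on $m_{1:l}$ and, for fixed $m_{1:l-1}$, is a bounded $C^1$ function of $m_l$ whose derivative grows at most linearly. Define

$$M_l(\eta)=\partial_l\eta_l-\sum_{i\le l}\eta_i\,\partial_iU_l .$$

These terms have conditional mean zero and sum to the divergence $\operatorname{div}\eta-\eta\cdot\nabla V$. The next lemma is a triangular Bochner inequality; related identities appear in [15].

**Lemma 3.4.** *Under Assumption A, every admissible $\eta$ satisfies*

$$\alpha\,\mathbb E_\pi|\eta|^2\le\sum_{l=1}^n\mathbb E_\pi M_l(\eta)^2 .$$

*Proof.* Fix $m_{1:l-1}$, and write $U=U_l$, $v=\eta_l$ and $a=\eta_{1:l-1}$. Primes denote derivatives in $m_l$. A subscript $a$ denotes a derivative along the fixed vector $a$. Then $M_l(\eta)=v'-U'v-U_a$.

Differentiating $\int e^{-U}dm_l=1$ twice along $a$ gives $\mathbb E_lU_a^2=\mathbb E_lU_{aa}$. The integration by parts formula $\mathbb E_l[U'g]=\mathbb E_lg'$, applied to $g=U'v^2$ and to $g=U_av$, gives

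$$\mathbb E_l(v'-U'v)^2=\mathbb E_l[v'^2+U''v^2],\qquad -\mathbb E_l[U_a(v'-U'v)]=\mathbb E_l[U_a'v].$$

These steps are justified because the integrands grow polynomially and $e^{-U}$ has Gaussian tails. Consequently,

$$\mathbb E_lM_l(\eta)^2=\mathbb E_l\big[v'^2+U_{aa}+2U_a'v+U''v^2\big].$$

Put $Y_l=\eta_{1:l}^{\mathsf T}\nabla^2V_l\,\eta_{1:l}\ge0$ and $Y_0=0$. The last three terms in the bracket add up to $Y_l-Y_{l-1}$. Thus $\mathbb E_\pi Y_l\le\mathbb E_\pi Y_{l-1}+\mathbb E_\pi M_l(\eta)^2$. Iterate this inequality and use $Y_n\ge\alpha|\eta|^2$. ∎

We can now prove the locality theorem.

**Theorem 3.5.** *Under Assumption A, there is $\kappa>0$, depending only on $\alpha,\beta,R,D$, such that the KR map $T=T_\pi$ satisfies*

$$\sum_{i=1}^ne^{2\kappa|z_i-z_j|}\,\|\partial_jT_i\|^2\le\frac2\alpha\qquad\text{for every }j .$$

*In particular, $\kappa$ depends neither on $n$ nor on the ordering of the sites.*

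*Proof.* The conditional distribution functions are $C^1$ and the conditional densities are positive, so $T$ is a $C^1$ diffeomorphism. Let $\xi=(\partial_jT)\circ T^{-1}$. By Corollary 3.2(c) and Fatou's lemma, $\mathbb E_\pi|\xi|^2<\infty$.

We first compute $M_l(\xi)$. The map $m=T(u)$ is defined by

$$\int_{-\infty}^{m_l}e^{-U_l(m_{1:l-1},y)}\,dy=\int_{-\infty}^{u_l}\gamma_1(y)\,dy ,$$

where $\gamma_1$ is the one-dimensional standard Gaussian density. We differentiate this identity in $u_j$.

- For $l<j$, we have $\xi_l=0$ and $M_l(\xi)=0$.
- For $l=j$, we obtain $\xi_je^{-U_j}=\gamma_1(u_j)$. Differentiating in $m_j$ gives $M_j(\xi)=-u_j$.
- For $l>j$, we obtain $\xi_le^{-U_l}=\int_{-\infty}^{m_l}g\,e^{-U_l}dy$ with $g=\sum_{i<l}\xi_i\partial_iU_l$. Differentiating in $m_l$ gives $M_l(\xi)=0$.

Next we check that $\xi$ is admissible. The map $u_j\mapsto m_j$ is bi-Lipschitz, by the one-dimensional case of Caffarelli's theorem [6]. For $l>j$, the function $g$ has conditional mean zero and linear growth. If $y_0$ is the conditional mode and $m_l\ge y_0+1$, strong convexity therefore gives

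$$|\xi_l|\le C\int_0^\infty(1+|m_l|+t)\,e^{-\alpha(m_l-y_0)t}\,dt .$$

For fixed $m_{1:l-1}$ this is bounded, and the left tail is treated in the same way. The equations for $M_l(\xi)$ then show that $\partial_l\xi_l$ grows at most linearly.

Now set

$$\Gamma_{il}=C_0\big(e^{\kappa|z_i-z_l|}-1\big)e^{-\mu|z_i-z_l|}.$$

Choose $\kappa\in(0,\mu/2]$ so small that $C_0\sum_{z\in\mathbb Z^D}(e^{\kappa|z|}-1)e^{-\mu|z|}\le\alpha/2$. This is possible by dominated convergence. The symmetric matrix $\Gamma$ then has operator norm at most $\alpha/2$.

Let $w_i=e^{\kappa|z_i-z_j|}$ and $\eta_i=w_i\xi_i$. Then

$$M_l(\eta)=w_lM_l(\xi)+\sum_{i<l}\Big(\frac{w_l}{w_i}-1\Big)\eta_i\,\partial_iU_l .$$

This equals $0$ for $l<j$ and $-u_j$ for $l=j$. For $l>j$, only the sum remains.

For $i<l$, the function $\partial_iU_l$ has conditional mean zero, and its derivative in $m_l$ is $\partial_i\partial_lV_l$. The Poincaré inequality and Lemma 3.3 give

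$$\big(\mathbb E_l|\partial_iU_l|^2\big)^{1/2}\le\alpha^{-1/2}C_0e^{-\mu|z_i-z_l|}.$$

The factors $\eta_i$ with $i<l$ are constant under $\mathbb E_l$. By Minkowski's inequality,

$$\mathbb E_lM_l(\eta)^2\le\frac1\alpha\Big(\sum_{i<l}\Gamma_{il}|\eta_i|\Big)^2\qquad\text{for }l>j .$$

Summing over $l$ and applying Lemma 3.4 yields

$$\alpha\,\mathbb E_\pi|\eta|^2\le1+\frac\alpha4\,\mathbb E_\pi|\eta|^2 .$$

Since $\mathbb E_\pi|\eta|^2$ is finite, it is at most $4/(3\alpha)$. ∎

## 4. Rank bounds for the preconditioned joint density

Section 4.1 treats general strongly log-concave posteriors. Section 4.2 uses locality to obtain stronger bounds for Markov fields. In both, $p$ is the density realized by the preconditioner, and $\pi$ is a nearby log-concave density, typically the exact posterior.

### 4.1. General strongly log-concave posteriors

Let $B$ be a positive semidefinite matrix that bounds the design-averaged sensitivity of the new experiment:

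$$\mathbb E_{\pi_e}|F(e,m)-F(e,m')|^2\le|m-m'|_B^2\qquad\text{for all }m,m'. \tag{4.1}$$

By (2.1), and since $\Phi$ takes nonnegative unit vectors as values,

$$|\Phi(m)-\Phi(m')|_{\mathcal H}^2\le\min\big\{2,\tfrac12|m-m'|_B^2\big\}. \tag{4.2}$$

We measure sensitivity relative to the posterior curvature $A$ by

$$\theta_j=\max\big\{|v|_B^2:\ |v|_A=1,\ v_1=\dots=v_{j-1}=0\big\},$$

and call $\Theta=\sum_j\theta_j$ the *total sensitivity*.

**Lemma 4.1.** *If $\pi$ is $A$-log-concave and (4.1) holds, then every density $p$ satisfies*

$$\|f_p-f_\pi\|\le4\max\{1,\theta_1\}^{1/2}\,\mathrm H(p,\pi).$$

*Proof.* By (4.2), $|f_p-f_\pi|_{\mathcal H}^2\le4\max\{1,\theta_1\}\min\{1,\frac18|T_p-T_\pi|_A^2\}$. Apply Corollary 3.2(a). ∎

**Theorem 4.2.** *Let $\pi$ be $A$-log-concave, let $\mathrm H(p,\pi)\le\delta$, and assume (4.1). Given $\varepsilon>0$, put $\ell=\lfloor\Theta/\varepsilon^2\rfloor$ and choose $J\le n$ with $\sum_{j>J}\theta_j\le\varepsilon^2$. Then*

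$$r_{\varepsilon'}(f_p)\le\binom{J+\ell}{\ell}\le(J+1)^{\Theta/\varepsilon^2},\qquad \varepsilon'=\varepsilon+4\delta\max\{1,\theta_1\}^{1/2}.$$

*Proof.* By triangularity, the first $j-1$ components of $T_\pi(u+h\mathbf 1_j)-T_\pi(u-h\mathbf 1_j)$ vanish. Hence (4.2) and Corollary 3.2(c) give

$$\|f_\pi(\cdot+h\mathbf 1_j)-f_\pi(\cdot-h\mathbf 1_j)\|^2\le2\theta_jh^2 .$$

Thus $f_\pi$ has weak derivatives with $\|\partial_jf_\pi\|^2\le\theta_j/2$.

Expand $f_\pi=\sum_\nu c_\nu h_\nu$ in orthonormal product Hermite polynomials, with $c_\nu\in\mathcal H$. The derivative bound reads $\sum_\nu\nu_j|c_\nu|_{\mathcal H}^2\le\theta_j/2$. Retain the multi-indices that are supported in $\{1,\dots,J\}$ and have total degree at most $\ell$. The squared error is at most

$$\frac12\sum_{j>J}\theta_j+\frac{\Theta}{2(\ell+1)}\le\varepsilon^2 .$$

There are $\binom{J+\ell}{\ell}$ retained terms. The claim follows from (R1) and Lemma 4.1. ∎

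**Remark 4.3 (Three regimes).**
(i) Suppose that $A=\alpha I$, that $m$ consists of Karhunen-Loève coefficients with decreasing summable eigenvalues $\lambda_j$, and that $F$ is $L$-Lipschitz in the $L^2$ norm of the field. Then we may take $\theta_j=L^2\lambda_j/\alpha$, and the bound is independent of $n$.
(ii) Suppose that $A=\alpha I$ and $F(e,m)=\varphi(e\cdot m)$, with $\varphi$ being $L$-Lipschitz and $\mathbb E_{\pi_e}ee^{\mathsf T}=I/n$. No direction is preferred, yet $\Theta=L^2/\alpha$, and the bound is polynomial in $n$.
(iii) Suppose that the data increase the curvature to $A=kA_1$ at stage $k$. Then every $\theta_j$ is proportional to $1/k$, and the bound decreases with $k$. Alternatively, $\varepsilon$ can be reduced like $k^{-1/2}$ at a constant rank.

### 4.2. Markov random fields and local experiments

**Assumption B.** Each design has a location $z(e)\in\{z_1,\dots,z_n\}$. The map $F(e,\cdot)$ is $L$-Lipschitz and depends only on the coordinates $m_i$ with $|z_i-z(e)|\le R$.

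In this subsection and in Section 5, $C$ denotes constants that depend only on $\alpha,\beta,R,D,L$. A *box* is a product of intervals, which may be unbounded.

**Proposition 4.4.** *For each site $z$ and each $\varepsilon\in(0,\frac12]$, there is a partition of $\mathbb R^n$ into at most*

$$N_\varepsilon=\exp\big(C\log^{D+1}(1/\varepsilon)\big)$$

*boxes, involving at most $C\log^D(1/\varepsilon)$ coordinates, with the following property. Let $P_z$ be the conditional expectation under $\gamma$ given this partition. For every $\pi$ satisfying Assumption A, and every design at $z$ satisfying Assumption B,*

$$\|(I-P_z)\,F(e,T_\pi)\|\le\varepsilon .$$

*Proof.* Let $g=F(e,T_\pi)$. Theorem 3.5 gives $\|\partial_jg\|^2\le Ce^{-2\kappa|z_j-z|}$. For an integer $N\ge2$, call $j$ *active* if $|z_j-z|\le(2/\kappa)\log N$. There are at most $C\log^DN$ active indices, and

$$\sum_j\|\partial_jg\|^2\le C,\qquad \sum_{j\text{ inactive}}\|\partial_jg\|^2\le CN^{-2}.$$

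In each active coordinate, divide $[-N,N]$ into intervals of length $1/N$ and add the two remaining half-lines. Leave the inactive coordinates undivided.

On each short interval, the Gaussian density varies by a factor of at most $\exp(1)$. Its Poincaré constant there is thus at most $N^{-2}$. On the whole line the constant is $1$. By tensorization, the boxes that involve no half-line contribute at most

$$N^{-2}\sum_{j\text{ active}}\|\partial_jg\|^2+\sum_{j\text{ inactive}}\|\partial_jg\|^2\le CN^{-2}$$

to $\|(I-P_z)g\|^2$.

The remaining boxes have total probability at most $Ce^{-N^2/2}\log^DN$. The one-dimensional marginals of $\pi$ are $\alpha$-log-concave, so their centered fourth moments are at most $C$. By Assumption B, $\mathbb E_\gamma|g-F(e,\mathbb E_\pi m)|^4\le C$. The Cauchy-Schwarz inequality shows that these boxes also contribute at most $CN^{-2}$.

It remains to take $N=\lceil C/\varepsilon\rceil$. The number of boxes is at most $(2N^2+2)^{C\log^DN}$. ∎

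**Theorem 4.5.** *Let $\pi$ satisfy Assumption A and let $\mathrm H(p,\pi)\le\delta$. Let the designs satisfy Assumption B and occupy at most $M$ distinct locations. Then, for $\varepsilon\in(0,\frac12]$ and every ordering of the sites,*

$$r_{\varepsilon'}(f_p)\le M\exp\big(C\log^{D+1}(1/\varepsilon)\big),\qquad \varepsilon'=\varepsilon+4\delta\max\{1,L/\sqrt\alpha\}.$$

*Proof.* In the definition of $f_\pi$, replace $F(e,T_\pi)$ by $P_{z(e)}F(e,T_\pi)$. By (2.1) and Proposition 4.4, this changes $f_\pi$ by at most $\varepsilon$. The result is a combination of at most $MN_\varepsilon$ box indicators with coefficients in $\mathcal H$. Apply (R1), and then Lemma 4.1 with $A=\alpha I$ and $B=L^2I$. ∎

Thus the rank for one chosen experiment is independent of $n$. The rank of the joint density over all candidate locations is at most linear in $n$.

## 5. Error propagation in the sequential algorithm

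In a sequential computation, the error of the preconditioner is produced by the earlier layers. It perturbs the function that the next layer has to approximate, so errors may feed back on themselves. We analyze this for the following recursion. It uses only the newest likelihood in each update, as does the approximate-ratio construction of [8]. The update in [16] instead targets the full posterior.

> **Algorithm 1 (Posterior-preconditioned SOED with a fixed layer budget).**
> Fix $\varepsilon\in(0,\frac12]$ and the partitions of Proposition 4.4. Set $\widehat T^0=T_{\pi^0}$. For $k=1,\dots,K$:
> 1. Select $e_k$ by the policy, which may use $\widehat T^{k-1}$.
> 2. Set $\widehat F_k=P_{z(e_k)}F(e_k,\widehat T^{k-1})$.
> 3. Perform the experiment and record $d_k$.
> 4. Let $Q^k$ be the KR map of the density $\nu_k\propto q(d_k\mid\widehat F_k)\,\gamma$.
> 5. Set $\widehat T^k=\widehat T^{k-1}\circ Q^k$, and let $\widehat\pi^k$ be the pushforward of $\gamma$ under $\widehat T^k$.

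Since $\widehat F_k$ is constant on boxes, $\sqrt{\nu_k}$ is exactly an FTT with ranks at most $N_\varepsilon$. The layer $Q^k$ changes only the active coordinates. The initial map is explicit for Gaussian or product priors.

**Theorem 5.1.** *Let the prior satisfy Assumption A and the designs Assumption B. Let $\rho$ be the probability that one of $\pi^1,\dots,\pi^{K-1}$ violates Assumption A with the given constants. Probabilities and expectations refer to the true Bayesian model.*

*(a) Suppose that, after every history, the policy selects each location with probability at most $\Lambda/n$. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathrm H(\widehat\pi^K,\pi^K)^2\le2K\varepsilon^2\exp\Big(\frac{2L^2(2R+1)^D}{\alpha}\cdot\frac{\Lambda K}{n}\Big)+\rho .$$

*(b) Suppose instead that step 2 uses the exact map $T_{\pi^{k-1}}$ in place of $\widehat T^{k-1}$. Then, for every policy,*

$$\mathbb E\,\mathrm H(\widehat\pi^K,\pi^K)^2\le2K\varepsilon^2\big(1+L^2K^2/\alpha\big)+\rho .$$

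*Proof.* Write $T^k=T_{\pi^k}$. Let $\chi_k$ be the indicator that $\pi^0,\dots,\pi^k$ all satisfy Assumption A. Whenever $\chi_{k-1}=0$, replace the $k$-th experiment by the null experiment $F=\widehat F_k=0$. This changes the run with probability at most $\rho$, and $\mathrm H^2\le1$. It therefore suffices to prove the bounds without $\rho$ for the modified run.

Let $\mathbb P_k$ be the true joint law of $(m,I_k)$. Define a second law $\widehat{\mathbb P}_k$, with the same prior and policy, by drawing

$$d_k\sim q\big(\cdot\mid\widehat F_k(u)\big),\qquad u=(\widehat T^{k-1})^{-1}(m).$$

By induction, $\widehat\pi^k$ is the exact posterior under this law. In particular, $u$ has law $\gamma$ given $(I_{k-1},e_k)$, and law $\nu_k$ given $I_k$. This invariance is familiar from posterior matching [21].

Put $\mathcal D_k=\mathrm{KL}(\widehat{\mathbb P}_k\,\|\,\mathbb P_k)$, so that $\mathcal D_0=0$. The chain rule and (2.1) give

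$$\mathcal D_k-\mathcal D_{k-1}\le\tfrac12\widehat{\mathbb E}\big[\chi_{k-1}\|\widehat F_k-F(e_k,\widehat T^{k-1})\|^2\big].$$

We split the difference on the right into two terms. In case (a), we use that $I-P_{z(e_k)}$ is a contraction. In case (b), we add and subtract $F(e_k,T^{k-1})$. In both cases, Proposition 4.4 yields

$$\mathcal D_k-\mathcal D_{k-1}\le\varepsilon^2+\widehat{\mathbb E}\big[\chi_{k-1}\|F(e_k,\widehat T^{k-1})-F(e_k,T^{k-1})\|^2\big]. \tag{5.1}$$

Let $a_k^2=\widehat{\mathbb E}[\chi_k\|\widehat T^k-T^k\|^2]$.

*Case (a).* Given $I_{k-1}$, each coordinate enters the next experiment with probability at most $(2R+1)^D\Lambda/n$. The last term in (5.1) is thus at most $L^2(2R+1)^D(\Lambda/n)\,a_{k-1}^2$. Corollary 3.2(b) and the chain rule give

$$a_{k-1}^2\le\frac2\alpha\,\widehat{\mathbb E}\,\mathrm{KL}(\widehat\pi^{k-1}\,\|\,\pi^{k-1})\le\frac2\alpha\,\mathcal D_{k-1}.$$

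Hence $\mathcal D_k\le(1+c)\mathcal D_{k-1}+\varepsilon^2$ with $c=2L^2(2R+1)^D\Lambda/(\alpha n)$. It follows that $\mathcal D_K\le K\varepsilon^2e^{cK}$.

*Case (b).* We decompose

$$\widehat T^k-T^k=(\widehat T^{k-1}-T^{k-1})\circ Q^k+(T^{k-1}\circ Q^k-T^k).$$

Under $\widehat{\mathbb P}_k$, the average of $\nu_k$ over $d_k$ is $\gamma$. Since $\chi_k\le\chi_{k-1}$, the first term contributes at most $a_{k-1}$ to $a_k$.

The second term is the difference of the KR maps of two densities. These are the pushforwards under $T^{k-1}$ of $\nu_k$ and of $\nu_k'\propto q(d_k\mid F(e_k,T^{k-1}))\,\gamma$, and the latter pushforward is $\pi^k$. When $\chi_k=1$, Corollary 3.2(b) bounds the squared norm of this term by $\frac2\alpha\mathrm{KL}(\nu_k\,\|\,\nu_k')$.

The average of this divergence over $d_k$ is at most the divergence between the two joint laws of $(u,d_k)$. When $\chi_{k-1}=1$, that is at most $\varepsilon^2/2$, by (2.1) and Proposition 4.4. Thus $a_k\le a_{k-1}+\varepsilon/\sqrt\alpha$, and so $a_k\le k\varepsilon/\sqrt\alpha$. The last term in (5.1) is at most $L^2a_{k-1}^2$, which gives $\mathcal D_K\le K\varepsilon^2(1+L^2K^2/\alpha)$.

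Finally, let $\mathbb P'$ combine the true law of $I_K$ with the conditional density $\widehat\pi^K$. Then $\mathrm H(\mathbb P',\widehat{\mathbb P}_K)$ is the distance between the two laws of $I_K$, so it is at most $\mathrm H(\mathbb P_K,\widehat{\mathbb P}_K)$. By the triangle inequality,

$$\mathbb E\,\mathrm H(\widehat\pi^K,\pi^K)^2=\mathrm H(\mathbb P',\mathbb P_K)^2\le4\,\mathrm H(\widehat{\mathbb P}_K,\mathbb P_K)^2\le2\mathcal D_K .$$

This proves both bounds. ∎

**Remark 5.2 (Size of the layers).** The condition in (a) holds for the stochastic greedy rule [17], which draws $\Lambda$ locations uniformly and selects the best design among them by any criterion. Suppose that $\Lambda K/n$ is bounded, and let $\delta\in(0,\frac12]$. Then a mean squared Hellinger error of $\delta^2+\rho$ is reached with layers of rank

$$\exp\big(O(\log^{D+1}(K/\delta))\big).$$

By (b), layers of this size exist for every policy and every $K$, with a bound independent of $n$.

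## 6. Examples

We give three examples, all with standard Gaussian noise. The first shows that the preconditioner is responsible for the bound of Theorem 4.5. The second concerns the exponent in Theorem 4.2. The third shows what can happen without log-concavity.

### 6.1. A lattice field without preconditioning

Let the sites form the cube $\{1,\dots,N\}^D$ with $N,D\ge2$, and let the prior be $\gamma$. Observe the difference $m_i-m_l$ once across each nearest-neighbor edge. Every intermediate posterior satisfies Assumption A with $\alpha=1$, $\beta=2D$ and $R=1$. Let $\pi$ be the final posterior.

**Proposition 6.1.** *For every ordering of the sites and every further experiment,*

$$r_\varepsilon(\Phi\sqrt\pi)\ge(1-\varepsilon^2)\exp\Big(\frac{n^{1-1/D}}{18(1+4D)^2}\Big).$$

*Proof.* Consider the cut after the first $\lfloor n/2\rfloor$ sites, which form a set $S$. Join each ordered pair of sites by the path that corrects the coordinates one after another. Each edge lies on at most $N^{D+1}$ such paths, and at least $2n^2/9$ paths lead from $S$ to $S^c$. Hence at least $\frac29N^{D-1}$ edges cross the cut.

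The posterior is Gaussian. Its precision $\Omega$ is the identity plus the graph Laplacian, so $\Omega\preceq(1+4D)I$. The singular values $s_l$ of $\Omega_{SS}^{-1/2}\Omega_{SS^c}\Omega_{S^cS^c}^{-1/2}$ therefore satisfy

$$\sum_ls_l^2\ge\frac{2N^{D-1}}{9(1+4D)^2}.$$

After affine changes of variables on each side of the cut, $\sqrt\pi$ is a product of normalized kernels proportional to $\exp(-(x^2+y^2-2s_lxy)/4)$, times at most one univariate factor. By Mehler's formula, such a kernel has largest squared singular value $1-t_l^2$, where $t_l\in[0,1)$ solves $s_l=2t_l/(1+t_l^2)$. Since $t_l\ge s_l/2$, the largest singular value of $\sqrt\pi$ satisfies $\sigma_1^2\le\exp(-\sum_ls_l^2/4)$.

Multiplication by $\Phi$ cannot increase $\sigma_1$. This follows from the Cauchy-Schwarz inequality in $(e,d)$, because $|\Phi(m)|_{\mathcal H}=1$. Now apply (R3). ∎

### 6.2. Isotropic designs

Take $\pi=\gamma$, $e\sim\mathcal N(0,I/n)$ and $F(e,m)=\omega^{-1}\sin(\omega\,e\cdot m)$. With $A=I$ and $B=I/n$ we have $\Theta=1$, so the exponent in Theorem 4.2 is $\varepsilon^{-2}$. The next result shows that this order is necessary.

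**Proposition 6.2.** *There are absolute constants $c,\omega_0>0$ such that, for $\omega\ge\omega_0$, $\varepsilon=c/\omega$ and $\ell=\lfloor\omega^2/4\rfloor$,*

$$r_\varepsilon(f_\pi)\ge c\,\Big(\frac n{2\ell}\Big)^{\ell}.$$

*Proof.* We use cut $0$. Integrating against the unit vector $d\sqrt{\gamma_1(d)}$ leaves the function $g(e,u)=\psi(\omega\,e\cdot u)$ in $L^2(\pi_e\otimes\gamma)$. Here $\psi(t)=\frac y2e^{-y^2/8}$ with $y=\omega^{-1}\sin t$. The function $\psi$ is odd and periodic, and its Fourier coefficients have absolute sum $O(1/\omega)$. Let $\Pi$ be the projection onto Hermite degrees at least $\ell$ in the variable $\sqrt n\,e$.

Fix $u$ with $|u|^2\ge n/2$, an event whose probability is bounded below. Then $\omega\,e\cdot u=sZ$, with $Z$ standard normal and $s^2\ge\omega^2/2$. Thus $g(\cdot,u)$ has norm at least a constant multiple of $1/\omega$.

For an integer $N\neq0$, the squared moduli of the Hermite coefficients of $e^{\mathrm iNsZ}$ form a Poisson distribution with mean $N^2s^2$. By Chebyshev's inequality, the degrees below $\ell$ carry mass at most $8/\omega^2$. Hence $(I-\Pi)g(\cdot,u)$ has norm $O(\omega^{-2})$. It follows that $\|\Pi g\|\ge c_1/\omega$ for large $\omega$, with an absolute $c_1>0$.

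The Gram kernel of $\Pi g$ at $(u,u')$ is at most $\omega^{-2}|\cos\angle(u,u')|^\ell$ in absolute value. For independent Gaussian vectors, $\mathbb E\cos^{2\ell}\angle(u,u')\le(2\ell/n)^\ell$. Now apply (R3). ∎

### 6.3. A Markov chain for which preconditioning fails

Fix $b,s>0$. Let $\zeta_1,\dots,\zeta_n$ be independent, each the sum of an $\mathcal N(0,s^2)$ variable and an independent variable that is uniform on one period of the sine function. Let $p$ be the density of the chain

$$m_0=0,\qquad m_i=b\sin m_{i-1}+\zeta_i\quad(1\le i\le n).$$

By Pinsker's inequality, any two transition laws are within $b/s$ in total variation. Mixing can therefore be made arbitrarily fast by increasing $s$.

The KR map of $p$ is this same recursion, with $\zeta_i$ an increasing function of $u_i$. Its Lyapunov exponent is

$$\lambda=\mathbb E\log|b\cos\phi|=\log(b/2),$$

where $\phi$ is a uniform angle. The new experiment has a single design, with $F(m)=\sin m_n$.

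**Theorem 6.3.** *For each $b>0$ there is $\varepsilon_0>0$ such that, for all fixed $s>0$ and $\varepsilon\in(0,\varepsilon_0]$,*

$$r_\varepsilon(\Phi\sqrt p)=O(\sqrt n),\qquad \lim_{n\to\infty}\frac1n\log r_\varepsilon(f_p)=\max\{\lambda,0\}.$$

*If $\lambda<0$, then $r_\varepsilon(f_p)$ is bounded in $n$.*

*Proof.* *The unpreconditioned density.* Round each $b\sin m_{i-1}$ to a grid of spacing $s\varepsilon/\sqrt n$, and round $F$ to a grid of spacing $\varepsilon$. By the chain rule, the joint density changes by at most $\varepsilon^2$ in KL divergence. Its square root thus changes by at most $\varepsilon$. At any cut, the two sides now interact only through at most two rounded values. This gives rank $O(\sqrt n)$.

*The motion of two points.* Let $m_i$ and $m_i+\Delta_i$ be two trajectories driven by the same noise, and put $x_i=|\sin(\Delta_i/2)|$. Then

$$x_{i+1}=|\sin(b\,x_i\cos\phi_i)|,\qquad \phi_i=m_i+\Delta_i/2. \tag{6.1}$$

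The angle $\phi_i$ is uniform and independent of the past, because $\Delta_i$ does not depend on $\zeta_i$. For small $|t|$, put $\varrho(t)=\mathbb E|b\cos\phi|^t=1+\lambda t+O(t^2)$.

*Upper bound.* Project $f_p$ in the variable $d$ onto the span of the functions $\sqrt{q(\cdot\mid y)}$, with $y$ in an $(\varepsilon/2)$-grid of $[-1,1]$. This span has dimension $O(1/\varepsilon)$, and the error is at most $\varepsilon/2$.

At cut $j\ge1$, round $b\sin m_j$ to a grid of spacing $h\le1$. This produces rank $O(1/(\varepsilon h))$ at that cut. Since $x_{i+1}\le b|\cos\phi_i|\,x_i$, the squared error is at most

$$2\,\mathbb Ex_n^2\le2\,\mathbb Ex_n^t\le2h^t\varrho(t)^{n-j-1}\qquad(0<t\le1).$$

By (R2), it suffices to choose $h$ so that $2h^t\sum_{i<n}\varrho(t)^i\le\varepsilon^2/4$. If $\lambda<0$, choose $t$ with $\varrho(t)<1$; then $h$ is independent of $n$. Otherwise, the growth rate of the rank is at most $t^{-1}\log\varrho(t)$, which tends to $\lambda$ as $t\to0$.

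*Separation of nearby trajectories.* From now on, let $\lambda>0$. We use negative powers of the distance, as in [1]. For $0<t\le\frac14$,

$$\mathbb E[x_{i+1}^{-t}\mid x_i]\le\varrho(-t)\,x_i^{-t}+C_b. \tag{6.2}$$

If $bx_i\le1$, this follows from $|\sin y|^{-t}\le|y|^{-t}+1$ for $|y|\le1$. If $1<bx_i\le b$, it follows from Hölder's inequality. Indeed, the density of $\cos\phi$ lies in $L^{3/2}$, and $\int_{-1}^1|\sin(cy)|^{-3/4}dy$ is bounded for $1\le c\le b$.

Fix $0<\lambda'<\lambda$, and start the two trajectories at index $3$ with $\Delta_3=h=e^{-\lambda'n}$. Choose $t$ with $\varrho(-t)<e^{-t\lambda'}$. By (6.2), $\mathbb Ex_i^{-t}$ is bounded in $n$ at the index $i=n-\lceil\sqrt n\,\rceil$. Hence $x_i\ge1/n$ there with probability tending to one.

Over the remaining steps, apply (6.2) with an exponent $t_0$ that depends only on $b$ and satisfies $\varrho(-t_0)<1$. On the event just described, the conditional mean of $x_n^{-t_0}$ is at most

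$$\varrho(-t_0)^{\sqrt n}\,n^{t_0}+\frac{C_b}{1-\varrho(-t_0)}.$$

By Markov's inequality, $\mathbb Ex_n^2\ge c_b>0$ for all large $n$, where $c_b$ does not depend on $\lambda'$.

*High frequencies.* Integrating $f_p$ against the unit vector $\sqrt{q(\cdot\mid1)}$ gives $g=\psi(m_n)$, where $\psi(y)=\exp(-(\sin y-1)^2/8)$. Since $\psi$ is a strictly increasing function of $\sin y$, its first Fourier coefficient $\psi_1$ is nonzero.

The function $g$ depends only on the angles of the $\zeta_i$. Taking conditional expectations on each side of cut $1$, we may regard the $\zeta_i$ as independent uniform angles. Write

$$g=\sum_{N\in\mathbb Z}c_N(\zeta_{4:n})\,e^{\mathrm iNm_3},\qquad a_N=\mathbb E|c_N|^2,\qquad \sum_Na_N\le1 .$$

The angle $m_n$ is uniform and independent of $\Delta_n$. Therefore

$$\sum_Na_N|e^{\mathrm iNh}-1|^2=\mathbb E|\psi(m_n+\Delta_n)-\psi(m_n)|^2\ge4|\psi_1|^2c_b .$$

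The left side is at most $(N_0h)^2+4\sum_{|N|\ge N_0}a_N$ for every $N_0$. With $N_0=|\psi_1|\sqrt{c_b}/h$, we obtain

$$\sum_{|N|\ge N_0}a_N\ge c_0:=\tfrac34|\psi_1|^2c_b .$$

*Lower bound.* Let $\Pi$ be the projection onto frequencies $|N|\ge N_0$ in $\zeta_3$. It acts on the right side of cut $1$, and $\|\Pi g\|^2\ge c_0$. Put $y=b\sin\zeta_1$, so that $m_3=b\sin(y+\zeta_2)+\zeta_3$. Integrating over $\zeta_{2:n}$ shows that the Gram kernel of $\Pi g$ is

$$G(y,y')=\sum_{|N|\ge N_0}a_N\,J_0\Big(2Nb\sin\frac{y-y'}2\Big),$$

where $J_0$ is the Bessel function. Since $|J_0(x)|\le\min\{1,|x|^{-1/2}\}$ and $b>2$, we have

$$G(y,y')^2\le N_0^{-\tau}\,\Big|\sin\frac{y-y'}2\Big|^{-\tau}\qquad\text{for every }\tau\in(0,1).$$

The density of $y$ lies in every $L^a$ with $1\le a<2$. By Young's inequality, the density of $y-y'$ for independent copies lies in every $L^a$ with $1\le a<\infty$. Hölder's inequality then gives $\mathbb EG^2\le C_{b,\tau}N_0^{-\tau}$.

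For $\varepsilon^2\le c_0/2$, fact (R3) now yields

$$r_\varepsilon(f_p)\ge\frac{c_0^2}{4C_{b,\tau}}\,N_0^{\tau}.$$

The growth rate is thus at least $\tau\lambda'$. Let $\tau\to1$ and $\lambda'\to\lambda$. ∎

**Remark 6.4 (On the role of log-concavity).** For $b>2$, the pullback in Theorem 6.3 differs from a product density only through one smooth likelihood with a bounded forward map. This property, even together with arbitrarily fast mixing, therefore does not imply small ranks. The growth comes from the sensitivity of the KR recursion, which Theorem 3.5 rules out under Assumption A. The lower bound concerns the exact preconditioner, and an inexact one may behave differently.
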